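\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\go}{\mathsf{go}}
\newcommand{\quit}{\mathsf{quit}}
\newcommand{\probe}{\mathsf{probe}}

\begin{document}
\title{\textsc{A Doubly Logarithmic Stability Threshold\\ for Two-Step Q-learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-step Q-learning adds a second sampled backup, with weight $\theta_n$, to the Q-learning target. Negative weights have been used to reduce overestimation. The known bound on the iterates is exponential in $\sum_n\alpha_n|\theta_n|$, and contraction covers only weights of order $1-\beta$, where $\beta$ is the discount factor. This paper determines how far these guarantees can be improved. Under balanced step sizes, negative weights are stable for every Markov decision process and every behaviour policy up to a threshold of exact order $(\log\log\frac1{1-\beta})^{-2}$. Below the threshold and with small steps, the iterates stay within a constant multiple of the Q-learning bound with high probability, even if the weights never decay. Above it, we construct a three-action example with a time-varying behaviour policy on which they grow exponentially. Both results also hold for the log-sum-exp variant. For positive weights, and for unrestricted Robbins--Monro step sizes, the contraction threshold cannot be improved.
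\end{abstract}

\section{Introduction}
A reinforcement learning algorithm that learns from its own estimates has to keep those estimates under control. For Q-learning \cite{wd} this is automatic. If rewards are bounded by $C_{\max}$, the iterates never leave the ball of radius $C_{\max}/(1-\beta)$ once they are in it \cite{gosavi}. Off-policy multi-step methods need not have this property.

Vijesh and Shreyas \cite{tsql} introduced two-step Q-learning (TSQL) and a smooth version (S-TSQL). These methods add a second backup with a weight $\theta_n$ of either sign. They use no importance sampling and allow any exploring behaviour policy. Suppose that $|\theta_n|\le1$ decreases to zero, that $\sum_n\alpha_n|\theta_n|<\infty$, and that $\|Q_0\|\le C_{\max}/(1-\beta)$. The convergence proof in \cite{tsql} rests on the bound
\begin{equation}\label{old}
\|Q_n\|\le\frac{C_{\max}}{1-\beta}\,(1+\beta|\theta_0|)\prod_{i=1}^\infty(1+\alpha_i|\theta_i|\beta^2).
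\end{equation}
The roulette experiments in \cite{tsql} reduce overestimation with negative weights that decay slowly. For the better of the two schedules used there, the product in \eqref{old} exceeds $10^{100}$. The bound ignores the sign of $\theta_n$, although a negative weight appears to damp the iteration. One may therefore ask whether such growth can really occur with negative weights, and if so, for which ones.

Let $\eta^*(\beta)$ be the supremum of those $\eta\le1$ for which every constant weight in $[-\eta,0]$ gives almost surely bounded iterates, for all Markov decision processes (MDPs), behaviour policies and balanced step sizes. Balanced means that all state-action pairs accumulate step size at the same rate; see Section III. Contraction gives only $\eta^*(\beta)\ge\min\{1,(1-\beta)/\beta^2\}$. We prove that
\begin{equation}\label{main}
\frac{c_1}{\Lambda^2}\le\eta^*(\beta)\le\frac{c_2}{\Lambda^2},\qquad \Lambda=\log\log\frac{16}{1-\beta},
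\end{equation}
with absolute constants $c_1,c_2>0$. Below the threshold, and with small steps, the factors multiplying $C_{\max}/(1-\beta)$ in \eqref{old} can be replaced by $9$ with high probability (Theorem \ref{stable}). Above it, exponential dependence on $\sum_n\alpha_n|\theta_n|$ is unavoidable (Theorem \ref{unstable}). Thus a small positive weight $\eta$ is safe for horizons $1/(1-\beta)$ up to about $1/\eta$. The weight $-\eta$ is safe for horizons up to $\exp(\exp(\Theta(\eta^{-1/2})))$, and no further.

The double logarithm has the following informal explanation. Among positive values, the weight $-\eta$ does harm only where values increase by a factor of about $1/\eta$ in one transition. Small steps smooth out such profiles. The behaviour policy can rebuild one, but it needs about $\eta^{-1/2}$ nested stages, each shorter than the previous one by a constant factor. This takes a chain of $\exp(\Theta(\eta^{-1/2}))$ states, along which the values decay geometrically. The signal at the end of the chain matters only if it exceeds the loss $1-\beta$ due to discounting.

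\subsection{Literature Review}
Boundedness of Q-learning has been proved by contraction, by induction and through a limiting differential equation \cite{tsitsiklis,gosavi,bm}. The bound \eqref{old} was extended to more steps and to zero-sum games in \cite{mmql}, again in terms of the absolute values of the weights. We know of no earlier bound for TSQL that uses their sign. Other off-policy multi-step methods either cut the trace \cite{retrace} or use corrected returns, for which worst-case contraction is proved for trace parameters of order $1-\beta$ \cite{haru}; see \cite{ok} for a recent treatment of truncated returns. Those operators differ from the one studied here. The asymmetry of the maximum has recently been used to bound positive and negative errors separately in one-step Q-learning \cite{lee}. Balance conditions on asynchronous step sizes go back to Borkar \cite{borkar}.

Two ideas in our proofs come from partial differential equations. Khanin, Khmelev and Sobolevskii \cite{kks} showed that, for a quadratic Lagrangian with a bounded time-dependent potential, a minimizer can reach a speed of order $\log T$ in time $T$, and no more. Their observation that equal gains in speed require geometrically separated time scales underlies both of our bounds. Also, the convexity property used in Lemma \ref{harnack} is an analogue of the Li--Yau inequality \cite{ly}. These results do not apply directly to a Bellman operator, and we prove the statements we need.

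Section II fixes notation and records two standard tools. Section III describes the algorithm and the MDP used in the counterexample. Section IV proves \eqref{main}. Section V shows by examples that both the sign and the balance condition are needed, and Section VI concludes.

\section{Preliminaries}
Consider an MDP with finite state and action sets $S$ and $A$, transition kernel $p$, rewards bounded in absolute value by $C_{\max}>0$, and discount factor $\beta\in(0,1)$. Write $X=S\times A$ and $h=1/(1-\beta)$, so that $\Lambda=\log\log(16h)>1$. The norm is the maximum norm, operations on vectors are entrywise, and scalars are identified with constant vectors. Trajectories are Lipschitz on bounded intervals, and differential relations hold almost everywhere. The letter $C$ without a subscript denotes an absolute constant that may change from line to line.

For $Q\in\mathbb R^X$ put $V(j)=\max_aQ(j,a)$. For a policy $\mu$ define
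\[
(MQ)(x)=\sum_jp(j|x)V(j),\qquad (P^\mu Q)(x)=\sum_{j,a}p(j|x)\mu(a|j)Q(j,a).
\]
The operator $M$ is monotone, positively homogeneous and nonexpansive, and it commutes with the addition of constants. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
M\sqrt{zz'}\le\sqrt{(Mz)(Mz')}\qquad(z,z'\ge0).
\end{equation}
Call a stochastic matrix $P$ \emph{admissible} if $Pz\le Mz$ for all $z$. A matrix whose rows are taken from matrices $P^\mu$ is admissible.

\begin{lemma}[Comparison]\label{comp}
Let $a\in\mathbb R$ and $b\ge0$. If $\dot z\le az+bMz+g(t)$, $\dot z'\ge az'+bMz'+g(t)$ and $z(0)\le z'(0)$, then $z(t)\le z'(t)$ for $t\ge0$.
\end{lemma}
\begin{proof}
The function $d(t)=e^{-at}\|(z(t)-z'(t))^+\|$ satisfies $d(t)\le b\int_0^td$. Gronwall's inequality gives $d=0$.
\end{proof}

\begin{lemma}[Maximal Azuma--Hoeffding inequality \cite{hoeffding,azuma}]\label{azuma}
Let $\alpha_n\in[0,1]$ be $\mathcal F_n$-measurable. Let $\xi_n$ be $\mathcal F_{n+1}$-measurable, with $E[\xi_n|\mathcal F_n]=0$ and $|\xi_n|\le b$. Then
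\[
\Pr\Big(\sum_n\alpha_n^2\le\varepsilon^2\ \text{ and }\ \sup_n\Big|\sum_{k<n}\alpha_k\xi_k\Big|>\nu\Big)\le2e^{-\nu^2/(2b^2\varepsilon^2)}.
\]
\end{lemma}
This form follows from the maximal inequality for the supermartingales $\exp\sum_{k<n}(\lambda\alpha_k\xi_k-\lambda^2b^2\alpha_k^2/2)$, $\lambda\in\mathbb R$.

\section{Algorithm and Proposed Example}
Algorithm \ref{alg} is the method of \cite{tsql}. In S-TSQL, $V_n(j)$ is replaced by $N^{-1}\log\sum_ae^{NQ_n(j,a)}$.

\begin{algorithm}[h]
\caption{Two-step Q-learning \cite{tsql}}\label{alg}
\begin{algorithmic}[1]
\FOR{$n=0,1,\dots$}
\STATE Choose a policy $\mu_n$, which may depend on the past
\STATE Draw $a_n\sim\mu_n(\cdot|s_n)$, put $x_n=(s_n,a_n)$, and choose $\alpha_n(x_n)\in[0,1]$
\STATE Observe $c_n',s_n'$, draw $a_n'\sim\mu_n(\cdot|s_n')$, and observe $c_n'',s_n''$
\STATE $Q_{n+1}(x_n)=(1-\alpha_n(x_n))Q_n(x_n)+\alpha_n(x_n)\big[c_n'+\beta V_n(s_n')+\beta\theta_n(c_n''+\beta V_n(s_n''))\big]$
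\STATE Keep all other entries, and set $s_{n+1}=s_n''$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Set $\alpha_n(x)=0$ for $x\ne x_n$, and define the clocks
\[
\tau_n(x)=\sum_{k<n}\alpha_k(x),\qquad t_n=\min_x\tau_n(x).
\]
The steps are \emph{balanced} if, with probability one (w.p.1), every sum $\sum_n\alpha_n(x)^2$ is finite and every difference $\tau_n(x)-\tau_n(x')$ has a finite limit. They are \emph{$\varepsilon$-balanced} on the event that
\[
\tau_n(x)\le t_n+\varepsilon\quad\text{and}\quad\sum_k\alpha_k(x)^2\le\varepsilon^2\qquad\text{for all }n,x.
\]
For any $\varepsilon>0$, balanced steps are $\varepsilon$-balanced when counted from any sufficiently late index.

\begin{remark}\label{rounds}
The usual step $a/(m+b)$ at the $m$th update of a pair is balanced whenever the update frequencies have positive limits. Balance can also be enforced on any trajectory on which every pair occurs infinitely often as $x_n$. Divide time into rounds $m=1,2,\dots$, each ending once all pairs have occurred. Use the step $\varepsilon/(m+1)$ at the first occurrence of a pair in round $m$, and zero otherwise. These steps are both balanced and $\varepsilon$-balanced.
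\end{remark}

\noindent\textbf{Assumption 1:} In Sections III and IV, $\theta_n=-\eta_n$ for a deterministic sequence $1\ge\eta_0\ge\eta_1\ge\dots\ge0$, and $t_n\to\infty$ w.p.1. The weights need not tend to zero.

\begin{remark}
The two algorithms can be treated together. Let $C_*=C_{\max}$ for TSQL and $C_*=C_{\max}+N^{-1}\log|A|$ for S-TSQL, and put $B=C_*h$. Let $\mathcal F_n$ be the history up to the choice of $\alpha_n$. Log-sum-exp differs from the maximum by at most $N^{-1}\log|A|$. Hence both algorithms have the form
\begin{equation}\label{sa}
Q_{n+1}=Q_n+\alpha_n\big(G_n(Q_n)+f_n+\xi_n\big),\qquad G_n(Q)=-Q+\beta MQ-\beta^2\eta_nP^{\mu_n}MQ,
\end{equation}
where $\|f_n\|\le2C_*$, $E[\xi_n|\mathcal F_n]=0$ and $\|\xi_n\|\le4\|Q_n\|$. Each $G_n$ is $3$-Lipschitz and vanishes at zero.
\end{remark}

The counterexample is a small perturbation of the following MDP $\mathcal M_K$. Its states are $0,1,\dots,K,\bot$, and its actions are $\go$, $\quit$ and $\probe$.
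\begin{itemize}
\item At state $0$, every action leads to state $1$.
\item At a state $k\in\{1,\dots,K\}$, the action $\go$ leads to $\min\{k+1,K\}$.
\item At state $K$, the action $\probe$ leads to $0$ or $\bot$ with equal probabilities.
\item All remaining pairs lead to $\bot$. The set of these pairs is denoted by $Z$.
\end{itemize}
The self-loop at $K$ stores a value, which spreads down the chain. By varying the probability of quitting, the behaviour policy will make $V(0)$ negative. It then probes, and the negative weight turns this negative value into a gain at $K$.

\section{Main Results and Stability Analysis}
We first prove stability below the threshold. The main step is a Harnack-type inequality. It says that a positive approximate solution of $\dot y=My-y$ cannot increase steeply in one transition unless its entries span a doubly exponential range.

\begin{lemma}\label{harnack}
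Let $J\ge1$ be an integer, and let $y:[0,t_*]\to(0,\infty)^X$ satisfy
\[
|\dot y-My+y|\le J^{-2}y,\qquad \frac{\max y(0)}{\min y(0)}\le e,\qquad \log\frac{\max y(t_*)}{\min y(t_*)}\le2^J.
\]
Then $My(t_*)<\Gamma y(t_*)$, where $\Gamma=e^{17}$.
\end{lemma}
\begin{proof}
Let $E_s$ be the flow of $\dot w=Mw$. It is monotone and positively homogeneous, and it multiplies constants by $e^s$. For $z>0$ the trajectory $w(s)=E_sz$ is positive and increasing. In particular $E_1z\ge z+Mz$.

We claim that each entry of $\log w(s)$ is a convex function of $\log s$. For $a,b>0$ put $g(s)=\sqrt{w(as)w(bs)}$. The arithmetic-geometric mean inequality and \eqref{cs} give
\[
\dot g=\frac g2\Big(a\frac{Mw(as)}{w(as)}+b\frac{Mw(bs)}{w(bs)}\Big)\ge\sqrt{ab\,Mw(as)\,Mw(bs)}\ge\sqrt{ab}\,Mg.
\]
By Lemma \ref{comp}, $\sqrt{w(a)w(b)}=g(1)\ge w(\sqrt{ab})$, which proves the claim.

Next, for every $T>0$ there is a vector $z>0$ such that
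\begin{equation}\label{free}
e^{-r}E_Tz\le y(t_*)\le e^{r}E_Tz,\qquad r=T/J^2+1/2.
\end{equation}
This follows by comparison with the equations $\dot w=Mw-w\pm J^{-2}w$. If $T\le t_*$, take $z=e^{-T}y(t_*-T)$. If $T>t_*$, take the constant $z=e^{-T}\sqrt{\max y(0)\min y(0)}$ and compare on $[0,t_*]$.

Fix $x\in X$ and let $\varphi(s)=\log\big[(E_sy(t_*))(x)/y(t_*)(x)\big]$. Then $\varphi(0)=0$ and $0\le\varphi(s)\le s+2^J$. Applying $E_s$ to \eqref{free} shows that $\varphi$ is uniformly within $r$ of a convex function of $\log(T+s)$. Given $s>0$, choose $T=Js$ and use convexity at the points $0,s,2s$. This gives
\[
\varphi(s)\le\frac{\log(1+1/J)}{\log(1+2/J)}\,\varphi(2s)+2r\le\frac12\Big(1+\frac1J\Big)\varphi(2s)+\frac{2s}J+1,
\]
where we used $\log(1+2/J)\ge2/(J+1)$. The numbers $d_j=2^{-j}\varphi(2^j)$ therefore satisfy
\[
d_j\le(1+1/J)d_{j+1}+2/J+2^{-j},\qquad d_J\le2.
\]
Iterating over $j=0,\dots,J-1$ yields $\varphi(1)=d_0\le e(2+2+2)<17$. Since $My(t_*)\le E_1y(t_*)$, the lemma follows.
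\end{proof}

We now bound the mean dynamics, by showing that a suitable shift of the solution stays positive. Put $c_1=1/(72\Gamma^2)$.

\begin{lemma}\label{ode}
Let $0\le\eta(t)\le\bar\eta\le c_1/\Lambda^2$, let each $P_t$ be admissible, and let $\|f(t)\|\le F$. If $\|z(0)\|\le Fh$ and
\begin{equation}\label{mean}
\dot z=-z+\beta Mz-\beta^2\eta(t)P_tMz+f(t)
\end{equation}
on an interval $[0,\bar t\,]$, then $\|z(t)\|\le4Fh$ on that interval.
\end{lemma}
\begin{proof}
By scaling, take $F=1$. If $\bar\eta\le(1-\beta)/2$, then $\|\dot z+z\|\le\frac{1+\beta}2\|z\|+1$, which gives $\|z\|\le2h$. So assume $1-\beta<2\bar\eta$.

Let the scalar $\ell$ solve $\dot\ell=2-(1-\beta+\beta^2\eta(t))\ell$ with $\ell(0)=3h$. Then $0<\ell\le3h$. The vector $y=z+\ell$ satisfies $2h\le y(0)\le4h$ and
\[
\dot y=-y+\beta My-\beta^2\eta(t)P_tMy+g,\qquad 1\le g=f+2\le3.
\]
Let $t_*$ be the supremum of the times $t\le\bar t$ such that $y>0$ and $My\le\Gamma y$ on $[0,t]$. On $[0,t_*]$, admissibility gives $0\le P_tMy\le M(My)\le\Gamma^2y$. Put $\kappa=1-\beta+\bar\eta\Gamma^2$, so that $1/h\le\kappa\le2\bar\eta\Gamma^2\le1$. We have
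\[
-(1+\bar\eta\Gamma^2)y+\beta My+1\le\dot y\le-y+\beta My+3,
\]
and comparison with constants gives $1/\kappa\le y\le4h$. In particular $g\le3\kappa y$. Hence
\[
|\dot y-My+y|\le\big((1-\beta)\Gamma+\bar\eta\Gamma^2+3\kappa\big)y\le8\bar\eta\Gamma^2y\le\frac y{9\Lambda^2}.
\]
Take $J=\lceil\Lambda/\log2\rceil\le3\Lambda$. Then $2^J\ge\log(16h)$, so Lemma \ref{harnack} gives $My(t_*)<\Gamma y(t_*)$. Also $y(t_*)\ge1$. Both defining inequalities are strict at $t_*$, so $t_*=\bar t$. Thus $-3h\le z\le4h$ throughout.
\end{proof}

The next lemma passes from the iterates to continuous time. It is used for both theorems.

\begin{lemma}\label{interp}
Consider a sample path with $\varepsilon$-balanced steps. Let $n_0<n_1$ and $D\ge2C_*$. Suppose that $\|Q_n\|\le D$ for $n_0\le n<n_1$, and that $\|\sum_{k=n_0}^{n-1}\alpha_k\xi_k\|\le\nu$ for $n_0\le n\le n_1$. Put $\Delta=16D\varepsilon+\nu$. Then there is a trajectory $z$ on $[t_{n_0},t_{n_1}]$ with the following properties.
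\begin{enumerate}
\item $z(t_{n_0})=Q_{n_0}$, $\|z\|\le D+\Delta$, and $\|z(t_n)-Q_n\|\le\Delta$ for $n_0\le n\le n_1$.
\item For each $x$ and almost every $t$, there is an index $n=n(x,t)$ with $t_n<t<t_n+2\varepsilon$ and
\[
|\dot z(t)(x)-G_n(z(t))(x)|\le2C_*+3\Delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d_n=G_n(Q_n)+f_n$, so that $\|d_n\|\le4D$ for $n_0\le n<n_1$. For $t_{n_0}\le t<\tau_{n_1}(x)$, let $n(x,t)$ be the least $n\ge n_0$ with $\tau_{n+1}(x)>t$. This index satisfies $n<n_1$ and $t_n\le t<t_n+2\varepsilon$. Define
\[
z(t)(x)=Q_{n_0}(x)+\int_{t_{n_0}}^td_{n(x,s)}(x)\,ds.
\]
The same integrand over $[\tau_{n_0}(x),\tau_n(x)]$ gives exactly $\sum_{k=n_0}^{n-1}\alpha_k(x)d_k(x)$. These endpoints are within $\varepsilon$ of $t_{n_0}$ and $t_n$. By \eqref{sa}, $\|z(t_n)-Q_n\|\le8D\varepsilon+\nu$. Since $z$ is $4D$-Lipschitz, $\|z(t)-Q_{n(x,t)}\|\le\Delta$. The assertions follow because $G_n$ is $3$-Lipschitz.
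\end{proof}

\begin{theorem}\label{stable}
Let $\eta_0\le c_1/\Lambda^2$. For TSQL and S-TSQL, on any MDP and under any behaviour policies, the following hold.
\begin{enumerate}
\item There is an absolute constant $c_3>0$ such that, if $\|Q_0\|\le B$ and $\varepsilon\le c_3(1-\beta)$, then
\[
\Pr\Big(\text{the steps are $\varepsilon$-balanced and }\sup_n\|Q_n\|>9B\Big)\le2|X|\,e^{-c_3(1-\beta)^2/\varepsilon^2}.
\]
\item If the steps are balanced, then $\sup_n\|Q_n\|<\infty$ w.p.1, for every $Q_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D=9B$ and $\nu=C_*/100$, and let $n_1$ be the first index with $\|Q_{n_1}\|>D$. Apply Lemma \ref{azuma}, with $b=4D$, to each entry of the noise stopped at $n_1$. If $c_3$ is small, then outside an event of the stated probability, $\varepsilon$-balance implies that all partial sums of this noise are at most $\nu$. Suppose that $n_1<\infty$ on such an $\varepsilon$-balanced path. Apply Lemma \ref{interp} with $n_0=0$. For small $c_3$ we have $\Delta\le C_*/50$.

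To use Lemma \ref{ode}, we need the same weight in all coordinates. For real $t$ put $\eta(t)=\eta_{m(t)}$, where $m(t)=\min\{m\ge0:t_m\ge t\}$. If $t_n<t<t_n+2\varepsilon$, monotonicity gives $\eta(t)\le\eta_n\le\eta(t-2\varepsilon)$. Let row $x$ of $P_t$ be row $x$ of $P^{\mu_{n(x,t)}}$. Then $z$ solves \eqref{mean} with a forcing term $f+r$, where $\|f\|\le2C_*+3\Delta$ and
\[
\int\|r\|\,dt\le2D\int_0^\infty\big(\eta(t-2\varepsilon)-\eta(t)\big)dt\le4D\varepsilon\le\Delta.
\]
Hence $z(t)-\int_0^tr$ solves \eqref{mean} with a forcing term of norm at most $2C_*+6\Delta$. By Lemma \ref{ode},
\[
\|Q_{n_1}\|\le4(2C_*+6\Delta)h+2\Delta<9B.
\]
This contradiction proves the first part.

For the second part, restart at a fixed index $n_0$, conditionally on the past, with $C_*$ replaced by $\max\{C_*,\|Q_{n_0}\|/h\}$. The probability that the iterates are unbounded is at most the bound in the first part, plus the probability that the steps counted from $n_0$ are not $\varepsilon$-balanced. Let $n_0\to\infty$ and then $\varepsilon\to0$.
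\end{proof}

We turn to the counterexample. The first step is to build a steep profile on the chain, using damping coefficients no larger than a given number $\omega$.

\begin{lemma}\label{front}
Let $0<\omega\le1/2$. There exist an integer $K$ and a time $T$ with $4\le T\le K\le e^{C/\sqrt\omega}$, a number $b\in[2^{-K},1]$, continuously differentiable functions $y_0,\dots,y_K:[-T,1]\to(0,1]$, and continuous functions $v_0,\dots,v_{K-2}:[-T,1]\to[0,\omega]$ such that:
\begin{enumerate}
\item $y_{K-1}=y_K=1$, and $\dot y_k=y_{k+1}-y_k-v_ky_{k+2}$ for $k\le K-2$;
\item $\dot y_k(-T)=0$ for all $k$;
\item $y_k(t)=b\,(2/\omega)^ke^{-t}$ for $k\in\{0,1,2\}$ and $0\le t\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g(R)=R-\omega R^2/2$. The function $R^ke^{(g(R)-1)t}$ solves the differential equation with $v_k=\omega/2$. We glue such solutions together, with larger $R$ on smaller regions.

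\emph{Step 1: the ratios.} Let $\rho=10^{-3}$, and let $R_0\in(1,2]$ solve $g(R_0)=1$. Define
\[
\sigma_j=\sqrt{\omega R_j}\le\sqrt2,\qquad R_{j+1}=\min\{R_je^{\rho\sigma_j},\,2/\omega\},
\]
and stop at the first $m$ with $R_m=2/\omega$. At most $2+\log4/(\rho\sigma)$ indices have $\sigma_j\in[\sigma,2\sigma)$. Summing over $\sigma=2^i\sqrt\omega\le\sqrt2$ gives $1\le m\le C/\sqrt\omega$. For $|r|\le1/2$, the bounds $|e^r-1-r|\le r^2$ and $|e^{2r}-1|\le4|r|$ give
\begin{equation}\label{taylor}
|g(R_je^r)-g(R_j)-R_jr|\le R_jr^2+2R_j\sigma_j^2|r|.
\end{equation}

\emph{Step 2: the regions.} Choose a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$, with $|\chi'|\le2$ and $|\chi''|\le6$. Interpolation by $10s^3-15s^4+6s^5$ gives such a function. Regard $k$ as a real variable, and set
\[
T_j=\frac{4^{m-j}}\omega,\qquad L_j=R_j\sigma_jT_j,\qquad \chi_j(k,t)=\chi\Big(\frac t{T_j}\Big)\chi\Big(\frac{k+R_jt}{L_j}\Big),
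\]
\[
\ell_j(k,t)=k\log R_j+g(R_j)t,\qquad \Phi=\ell_0+\sum_{j=0}^{m-1}\chi_j\,(\ell_{j+1}-\ell_j).
\]
On the support of $\chi_{j+1}$ we have $|t|\le T_j/2$ and
\[
|k+R_jt|\le2L_{j+1}+2(R_{j+1}-R_j)T_{j+1}\le\tfrac12\big(e^{3\rho\sigma_j/2}+2\rho\big)L_j<L_j.
\]
So this support lies in the interior of $\{\chi_j=1\}$. Consequently, near any point, either $\Phi=\ell_0$, or $\Phi=\ell_j+\psi$ with $\psi=\chi_j(\ell_{j+1}-\ell_j)$ for a single $j<m$.

\emph{Step 3: the derivatives.} Using subscripts for partial derivatives of $\Phi$ and $\psi$, we claim that everywhere
\begin{equation}\label{band}
W:=e^{\Phi_k}\ge\tfrac12,\qquad|\Phi_t-g(W)|\le\tfrac14\omega W^2,\qquad|\Phi_{kk}|\le\omega/16.
\end{equation}
This is clear where $\Phi=\ell_0$. In the other case write $\ell_{j+1}-\ell_j=\lambda(k+R_jt)+\lambda't$, where $0<\lambda\le\rho\sigma_j$. By \eqref{taylor}, $|\lambda'|\le3\rho R_j\sigma_j^2$. Thus $|\ell_{j+1}-\ell_j|\le8\rho R_j\sigma_j^2T_j$ on the support of $\chi_j$. Differentiating in the coordinates $(k+R_jt,\,t)$ gives
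\[
|\psi_k|\le17\rho\sigma_j,\qquad|\psi_t-R_j\psi_k|\le19\rho R_j\sigma_j^2,\qquad|\psi_{kk}|\le\frac{52\rho}{R_jT_j}\le\frac\omega{16}.
\]
Here $W=R_je^{\psi_k}$ with $|\psi_k|<0.03$. Applying \eqref{taylor} with $r=\psi_k$, we obtain
\[
|\Phi_t-g(W)|\le(19\rho+289\rho^2+34\sqrt2\rho)R_j\sigma_j^2\le0.07\,\omega R_j^2.
\]
This proves \eqref{band}.

\emph{Step 4: the chain.} The support of $\chi_0$ lies in $\{|t|\le2T_0,\ |k|\le8T_0\}$. Take $T=2T_0$, $K=\lceil8T_0\rceil+2$ and $b=R_0^{1-K}$. Define
\[
y_k(t)=be^{\Phi(k,t)-t}\quad(k\le K-1),\qquad y_K=1,\qquad v_k=\frac{y_{k+1}-y_k-\dot y_k}{y_{k+2}}\quad(k\le K-2).
\]
Properties 1) and 2) follow. Since $y_{K-2}=1/R_0$, we have $v_{K-2}=1-1/R_0=\omega R_0/2\in[0,\omega]$. For $k\le K-3$, Taylor's formula gives
\[
v_k=\frac{We^{r_1}-\Phi_t}{W^2e^{r_2}},\qquad|r_1|\le\frac\omega{32},\quad|r_2|\le\frac\omega8,
\]
with $W$ and $\Phi_t$ evaluated at $(k,t)$. By \eqref{band}, $W-\Phi_t$ lies between $\omega W^2/4$ and $3\omega W^2/4$, and $|We^{r_1}-W|\le\omega W^2/8$. Hence $0\le v_k\le\frac78e^{1/16}\omega\le\omega$.

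Since $y_k(-T)\le1$ and $\dot y_k\le y_{k+1}-y_k$, downward induction gives $y_k\le1$. Finally, $T_{m-1}\ge8$ and $\sigma_{m-1}\ge1$, so $\chi_{m-1}=1$ on $[0,2]\times[0,1]$. There $\Phi=\ell_m=k\log(2/\omega)$, which gives 3).
\end{proof}

Next we turn this profile into a cycle that reproduces its initial table on a larger scale. Consider the undiscounted mean dynamics on $\mathcal M_K$ without rewards,
\begin{equation}\label{nominal}
\dot Q=G^\circ_t(Q):=-Q+MQ-\eta P^{\bar\mu^t}MQ.
\end{equation}

\begin{lemma}\label{cycle}
Let $0<\omega\le1/2$ and $\omega\le\eta\le1$, and let $K$ be as in Lemma \ref{front}. There exist a period $\Pi$ with $K+2\le\Pi\le e^{C/\sqrt\omega}$, a piecewise continuous $\Pi$-periodic family of policies $\bar\mu^t$, a table $\bar Q$ with $\|\bar Q\|=1$, and a number $\delta\in[e^{-\Pi},1/2]$ with the following property. Every solution of \eqref{nominal} with $\|Q(0)-\bar Q\|\le\delta$ satisfies
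\[
\|Q(\Pi)-u\bar Q\|\le\delta/2\quad\text{for some }u\ge1+\delta.
\]
\end{lemma}
\begin{proof}
In this proof we shift time so that the period starts at $-T$. Put
\[
\gamma=\frac{\omega b^2}{400},\qquad\delta=\gamma e^{-3(T+1)},\qquad T'=\frac1\omega\log\frac{6\cdot5^{K+1}}\delta,\qquad\Pi=T+1+\frac b{20}+T'.
\]
The stated bounds on $\Pi$ and $\delta$ follow from Lemma \ref{front}. The period has three phases. Any probability not assigned below is given to $\quit$.
\begin{itemize}
\item Phase 1 is $[-T,1)$. At state $k\in\{1,\dots,K-1\}$, choose $\go$ with probability $v_{k-1}(t)/\eta$. The one exception is that at state $1$, during $[0,1)$, this probability is $\omega/\eta$.
\item Phase 2 has length $b/20$. Use $\bar\mu^{-T}$, except that state $K$ chooses $\probe$.
\item Phase 3 has length $T'$. Use $\bar\mu^{-T}$.
\end{itemize}
Let $\bar Q$ vanish on $Z$, and set
\[
\bar Q(0,\cdot)=y_0(-T),\qquad\bar Q(k,\go)=y_k(-T),\qquad\bar Q(K,\probe)=\tfrac12\big(y_0(-T)-\eta y_1(-T)\big).
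\]
By Lemma \ref{front}, every positive multiple of $\bar Q$ is an equilibrium under $\bar\mu^{-T}$. Write $U=Q(K,\go)$ and $q=Q(K,\probe)$. Arguments of $V$ below are states.

\emph{Phase 1.} The solution starting exactly at $\bar Q$ is as follows, as substitution in \eqref{nominal} shows. It vanishes on $Z$, and $Q(k,\go)=V(k)=y_k$ for $k\ge1$. The entries of state $0$ equal $y_0$ until time $0$. After that, $\frac d{dt}(e^tV(0))=e^t(y_1-\omega y_2)=-2b/\omega$, so
\[
V(0)=be^{-t}(1-2t/\omega)\qquad(0\le t\le1).
\]
On this interval $|V(0)|\le y_1\le1$. The remaining entry solves $\dot q=-q+(V(0)-\eta y_1)/2$ and stays in $[-1,1/2]$, so it never attains the maximum at $K$. At time $1$ this solution has $V(0)\le-3b/e\le-b$, $U=1$ and $\|Q\|=1$.

Now take any solution starting within $\delta$ of $\bar Q$. Since $G_t^\circ$ is $3$-Lipschitz, at time $1$ it is within $\gamma$ of the solution just described. Its entries in $Z$, which include those of $\bot$, obey $\dot Q(x)=-Q(x)+(1-\eta)V(\bot)$. Hence $\zeta=\max_Z|Q|$ satisfies
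\begin{equation}\label{sink}
\zeta(t)\le\gamma e^{-\eta(t-1)}\quad(t\ge1),\qquad\int_1^\infty\eta\zeta\,dt\le\gamma.
\end{equation}

\emph{Phase 2.} Here $\|Q\|\le(1+\gamma)e^{3/20}\le1.2$, so each entry moves by at most $b/5$. Thus $V(0)\le-b/2$ and $q\le0.8$ throughout the phase, and
\[
\dot U=V(K)-U-\tfrac\eta2\big(V(0)+V(\bot)\big)\ge\omega b/4-\eta\zeta.
\]

\emph{Phase 3.} For the analysis, continue this phase indefinitely. We have $\dot U=V(K)-U-\eta V(\bot)\ge-\eta\zeta$. By \eqref{sink}, throughout the phase
\[
U\ge1-2\gamma+\omega b^2/80=1+3\gamma.
\]
The policy never probes, so the second transition never ends at state $0$. Every other state has an action in $Z$, and so has value at least $-\zeta$. Therefore $\dot Q\le MQ-Q+\eta\zeta$, and Lemma \ref{comp} gives $Q\le1.2+\gamma\le1.3$. It follows that $\dot q\le-q+0.65+2\gamma$, so $q$ remains at most $0.8$. Hence $V(K)=U$ and $\dot U=-\eta V(\bot)$. Thus $U$ has a limit $u\in[1+3\gamma,1.3]$.

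Let $s$ be the time elapsed in Phase 3, and put $d=Q-u\bar Q$. At $s=0$ we have $\|d\|\le3$. Assign level $0$ to $Z$ and to $(K,\go)$. For $1\le i\le K$, assign level $i$ to the pairs of state $K-i$ outside $Z$. Assign level $K+1$ to $(K,\probe)$. By \eqref{sink}, $|d|\le3e^{-\omega s}$ on level $0$. Since $V(K)=U$, for any other pair $x$ the quantity $|\dot d(x)+d(x)|$ is at most twice the maximum of $|d|$ over lower levels. If that maximum is at most $ae^{-\omega s}$ with $a\ge3$, then
\[
|d(x)|\le3e^{-s}+\frac{2a}{1-\omega}e^{-\omega s}\le5ae^{-\omega s}.
\]
By induction $\|d\|\le3\cdot5^{K+1}e^{-\omega s}$, and this bound equals $\delta/2$ at $s=T'$.
\end{proof}

It remains to show that the cycle survives discounting, rewards and sampling along a single trajectory.

\begin{theorem}\label{unstable}
There is an absolute constant $c_2$ such that the following holds whenever $c_2/\Lambda^2\le\eta\le1$. There exist a transition kernel with positive entries, on at most $\sqrt{\log(16h)}$ states and three actions, a periodic family $\mu^t$ of policies with full support, a table $Q_0$ with $\|Q_0\|=B$, and numbers $\lambda,\varepsilon_0>0$ with this property.

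Run TSQL or S-TSQL with any rewards bounded by $C_{\max}$, with $\theta_n=-\eta$ and $\mu_n=\mu^{t_n}$, and with any steps that are $\varepsilon$-balanced w.p.1, where $\varepsilon\le\varepsilon_0$. Then, with probability at least $1-2|X|e^{-1/(32\varepsilon)}$,
\[
\max_{k\le n}\|Q_k\|\ge\frac B4e^{\lambda t_n}\qquad\text{for all }n.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{cycle} with $\omega=c_2/(2\Lambda^2)$. Note that $\Lambda\ge\sqrt{c_2}$ and $1-\beta=16\exp(-e^\Lambda)$. For a large enough absolute constant $c_2$ we therefore have
\begin{equation}\label{small}
\Pi\le e^{\Lambda/2}=\sqrt{\log(16h)},\qquad10^3(1-\beta)\Pi e^{7\Pi}\le1.
\end{equation}
Mix each transition law of $\mathcal M_K$ with the uniform law on states, giving the latter weight $1-\beta$. Define $\mu^t$ by mixing $\bar\mu^t$ with the uniform policy in the same way. Take $Q_0=B\bar Q$. The mixing changes $MQ$ by at most $2(1-\beta)\|Q\|$, and it changes the matrix $P^\mu$ by at most $4(1-\beta)$ in norm. Including the discount factors, we get
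\begin{equation}\label{close}
\|G_n(Q)-G^\circ_{t_n}(Q)\|\le11(1-\beta)\|Q\|.
\end{equation}

Let $n_i=\min\{n:t_n\ge i\Pi\}$, so that $i\Pi\le t_{n_i}\le i\Pi+\varepsilon$. Put $D_i=4e^{3\Pi}\|Q_{n_i}\|$. For $n_i\le k<n_{i+1}$, let $\xi_k'=\xi_k/D_i$ if $0<\|Q_k\|\le D_i$, and $\xi'_k=0$ otherwise. These are martingale differences bounded by $4$. By Lemma \ref{azuma}, with the stated probability,
\[
\sup_n\Big\|\sum_{k<n}\alpha_k\xi_k'\Big\|\le\sqrt\varepsilon.
\]
On this event we show by induction that
\begin{equation}\label{ind}
\|Q_{n_i}-u_i\bar Q\|\le\delta u_i\quad\text{for some }u_i\ge(1+\delta)^iB.
\end{equation}
Below, $o(1)$ denotes a deterministic quantity, independent of $i$, that tends to zero with $\varepsilon$.

The case $i=0$ is clear. Assume \eqref{ind} and write $D=D_i$. Then $2B\le2u_i\le D\le8e^{3\Pi}u_i$, and in particular $2C_*\le(1-\beta)D$. Let $n'$ be the smaller of $n_{i+1}$ and the first index after $n_i$ at which $\|Q_n\|>D$. Lemma \ref{interp}, with $\nu=2D\sqrt\varepsilon$, gives a trajectory $z$ on $[t_{n_i},t_{n'}]$ with $\Delta=o(1)D$ and $\|z\|\le2D$. By \eqref{close},
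\[
\|\dot z-G_t^\circ(z)\|\le\big(23(1-\beta)+2w_\varepsilon(t)+o(1)\big)D,\qquad w_\varepsilon(t)=\sup_{|t'-t|\le2\varepsilon}\|P^{\bar\mu^{t'}}-P^{\bar\mu^t}\|,
\]
where the matrices are those of $\mathcal M_K$. By piecewise continuity, the integral of $w_\varepsilon$ over a period is $o(1)$.

Let $z^\circ$ solve \eqref{nominal} with $z^\circ(i\Pi)=Q_{n_i}$. Up to time $(i+1)\Pi+\varepsilon$ we have $\|z^\circ\|\le D/2$, and $z^\circ$ moves by $o(1)D$ in time $\varepsilon$. Gronwall's inequality, \eqref{small} and $\delta\ge e^{-\Pi}$ give
\[
\|Q_{n'}-z^\circ(t_{n'})\|\le\big(23(1-\beta)\Pi e^{3\Pi}+o(1)\big)D\le\delta u_i/4
\]
when $\varepsilon_0$ is small. Hence $\|Q_{n'}\|<D$, and so $n'=n_{i+1}$.

By Lemma \ref{cycle} and positive homogeneity, $z^\circ((i+1)\Pi)$ is within $\delta u_i/2$ of $u_{i+1}\bar Q$ for some $u_{i+1}\ge(1+\delta)u_i$. For small $\varepsilon_0$ it is also within $\delta u_i/4$ of $z^\circ(t_{n_{i+1}})$. Adding the three errors proves \eqref{ind} for $i+1$.

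Finally, for $i=\lfloor t_n/\Pi\rfloor$ we have $n_i\le n$ and $\|Q_{n_i}\|\ge(1+\delta)^iB/2$. The theorem follows with $\lambda=\Pi^{-1}\log(1+\delta)$.
\end{proof}

\begin{remark}
In this example every pair has a conditional probability bounded away from zero of being the next $x_n$. The steps of Remark \ref{rounds} therefore satisfy all the hypotheses. Together, Theorems \ref{stable} and \ref{unstable} prove \eqref{main}.
\end{remark}

\begin{remark}
The example also applies under the hypotheses of \cite{tsql}. Take $\theta_n=-\eta$ for $n<n_*$ and $\theta_n=0$ afterwards. The iterates up to $n_*$ are unchanged, and $\sum_n\alpha_n(x)|\theta_n|\le t_{n_*}+\varepsilon$. With the same probability, for every $x$,
\[
\sup_n\|Q_n\|\ge\frac B8\exp\Big(\lambda\sum_n\alpha_n(x)|\theta_n|\Big).
\]
The rate $\lambda$ depends on $\beta$, but neither $\lambda$ nor the MDP depends on $n_*$. So above the threshold, \eqref{old} cannot be replaced by a bound that is subexponential in this sum.
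\end{remark}

\section{Examples}
For a constant weight with $\beta+\beta^2|\theta|<1$, the update preserves every ball of radius at least $2C_*/(1-\beta-\beta^2|\theta|)$ about zero. The iterates are then bounded for all step sizes. Two exactly solvable examples show that this threshold is sharp if either the negative sign or the balance condition is dropped. Table \ref{tab} collects the results.

\subsection{Positive Weights}
Take one state, one action, reward $1$ and $Q_0=0$. Then
\[
Q_{n+1}=Q_n+\alpha_n\big((\beta+\beta^2\theta-1)Q_n+1+\beta\theta\big).
\]
If $\beta+\beta^2\theta\ge1$, then $Q_n\ge\sum_{k<n}\alpha_k\to\infty$.

\subsection{Unbalanced Step Sizes}
This example follows the idea of chaotic relaxation \cite{cm}. Take the cycle $0\to1\to2\to0$ with one action and zero rewards. Let $\theta=-\eta$ with $\beta+\beta^2\eta>1$, and fix $\rho\in(0,1)$. In phase $m=0,1,\dots$, only state $m\bmod3$ receives nonzero steps, namely $(m+1)^2$ steps of size $1-\rho^{1/(m+1)^2}$. Their sum is at least $1-\rho$, and their squares sum to at most $(\log\rho)^2/(m+1)^2$. So the Robbins--Monro conditions hold at each state.

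Let $z_0,z_1,z_2$ be the initial values, and let $z_{m+3}$ be the value written in phase $m$. Then
\[
z_{m+3}=\rho z_m+(1-\rho)(\beta z_{m+1}-\beta^2\eta z_{m+2}).
\]
At $-1$ the monic characteristic polynomial equals $(1-\rho)(\beta+\beta^2\eta)-1-\rho$, which is positive for small $\rho$. It therefore has a root $r<-1$. The iterates are unbounded from any nonzero multiple of $(1,r,r^2)$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}\toprule
\textbf{Step sizes}&\textbf{Positive weight}&\textbf{Negative weight}\\\midrule
Arbitrary Robbins--Monro&$(1-\beta)/\beta^2$&$(1-\beta)/\beta^2$\\
Balanced&$(1-\beta)/\beta^2$&$\Theta\big((\log\log\frac1{1-\beta})^{-2}\big)$\\\bottomrule
\end{tabular}
\vspace{0.1cm}
\caption{Threshold on $|\theta|$ for boundedness over all MDPs and behaviour policies, for $\beta$ near $1$.}\label{tab}
\end{table}

\section{Conclusion}
Under balanced step sizes, two-step Q-learning and its smooth variant tolerate negative weights of order $(\log\log\frac1{1-\beta})^{-2}$, and this order is optimal. The range is far larger than contraction suggests, yet no fixed negative weight is safe for all discount factors. The results concern boundedness; a weight that does not vanish generally changes the fixed point. The constants $c_1$ and $c_2$ are far apart, so the theorems identify the order as $\beta\to1$ and do not certify the particular schedules used in \cite{tsql}. The counterexample uses a time-varying behaviour policy. The best constants, and whether a stationary behaviour policy can cause divergence at the same order, remain open.

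\end{document}
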